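# The Degree of an Ordinal Treatment Rule Determines the Limits of Kernel Learning under Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**SUMMARY**: Generalized outcome weighted learning (GOWL) chooses among $K$ ordered treatments by adding $K-1$ intercepts to one kernel score. We determine how much any choice of kernel can achieve when the $p$ covariates are standard Gaussian, the rewards depend on a fixed number of unknown linear indices, and $p\to\infty$. For sample sizes $p^\ell\ll n\ll(p/\log^2p)^{\ell+1}$, the best surrogate risk over all kernels chosen without knowledge of the indices converges to that of the best polynomial score of degree $\ell$. The lower bound places no restriction on the norm of the score. Call the least degree $D$ of a polynomial score that reproduces a rule the degree of that rule. For $K\ge3$ and finite $D$, order $p^D$ features are necessary and sufficient to reproduce it for all indices. For $K=3$ and any $\ell<D$, we construct noiseless rewards under which GOWL asymptotically gives the middle treatment to every responsive patient while $n\ll(p/\log^2p)^{\ell+1}$. This holds for every normalized kernel under the usual tuning conditions. The degree can be infinite even when each boundary is linear or quadratic. Finally, prescribing the spacing of the intercepts can raise the number of features from order $p$ beyond any given power of $p$. This disproves a bound stated in the literature on generalized round-rank.

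## 1 Introduction

An individualized treatment rule assigns a treatment on the basis of a patient's covariates. For two treatments, Zhao et al. (2012) estimate such a rule by weighted classification. Chen et al. (2017) extend this approach to ordered treatments, such as dose levels, through the data duplication device of Cardoso and Pinto da Costa (2007). Their method, GOWL, fits a single score and $K-1$ intercepts, so its boundaries cannot cross. They argue that ordinal levels should not be placed on a fixed numerical scale, and they recommend nonlinear kernels when the boundaries are not parallel. Their convergence rate approaches $n^{-1/2}$, with a constant that depends on the number $p$ of covariates in an unspecified way. This leaves open how many patients and features a shared score needs, and whether a better kernel could reduce these numbers.

Several lines of work bear on this question. In ordinal classification, Pedregosa et al. (2017) study consistency, Qiao (2015) fits noncrossing boundaries with separate scores, and Yamasaki and Tanaka (2024) observe that piecewise linear losses can concentrate a shared score on a few values. For squared loss in high dimension, Ghorbani et al. (2021) show that rotation invariant kernels do no better than polynomials of a degree determined by the sample size. Squared loss lower bounds for arbitrary feature spaces appear in Kamath et al. (2020) and Abbe et al. (2022). For hinge loss, Daniely and Malach (2020) treat arbitrary features under a norm constraint. Daniely et al. (2014) treat arbitrary kernels and feature spaces for noisy halfspaces, with a distribution chosen against the learner. Exact sign representation without a norm constraint is the subject of Forster (2002) and Razborov and Sherstov (2010).

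These results do not settle the question for GOWL, for two reasons. First, the hinge risk does not control the second moment of a score, which may be very large wherever its sign is correct. Spectral bounds that allow for this lose a square root: for halfspaces under the rotation invariant law, Forster's bound has order $\sqrt p$ rather than $p$. Second, an ordinal rule can be hard although all of its binary subproblems are easy, because one function must be constant along every boundary.

In this paper we find the exact exponent, rule by rule, for Gaussian covariates. Our first result identifies the limiting surrogate risk of the best kernel, with noisy and negative rewards allowed. Our second result shows that, for three treatments, the same obstruction causes a nonvanishing loss of clinical value. Our third result gives the number of features needed to represent a rule, up to a constant factor. It also covers prescribed intercepts, and thereby disproves Theorem 2.1 of Pezeshkpour et al. (2018). All three rest on an inequality that compares a score with low degree polynomials using only its size on a fixed region of the index space.

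Section 2 describes GOWL and the populations considered. Section 3 defines the degree of a rule. Section 4 states the theorems, Section 5 applies them to examples, and Section 6 concludes. The theorems are proved in the Supplementary Materials.

## 2 Generalized Outcome Weighted Learning with Many Covariates

### 2.1 The Estimator

We observe $n$ independent copies of $(X,A,R)$, with covariates $X\in\mathbb R^p$, treatment $A\in\{1,\dots,K\}$ and reward $R$. The propensity $\pi(a|x)$ is known. Put $A^{(k)}=\operatorname{sign}(A-k)$, where $\operatorname{sign}(0)=-1$. Sums over $k$ run from $1$ to $K-1$.

A decision function $f=(f_1,\dots,f_{K-1})$ gives the rule $d_f(x)=1+\sum_kI(f_k(x)>0)$. Its surrogate risk is
$$\mathcal R_\phi(f)=E\Big\{\frac{|R|}{\pi(A|X)}\sum_k\big[1-\operatorname{sign}(R)A^{(k)}f_k(X)\big]_+\Big\}.$$
GOWL takes $f_k=g+b_k$, with $g$ in the reproducing kernel Hilbert space of a measurable kernel $\mathcal K$. The estimator $\hat f$ minimizes the empirical risk plus $\lambda(\|g\|_{\mathcal K}^2+|b|^2)$, the penalty associated with the extended kernel of Chen et al. (2017). Its score lies in the span of $\mathcal K(X_1,\cdot),\dots,\mathcal K(X_n,\cdot)$.

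We call a kernel *normalized* if $\mathcal K(x,x)\le1$ for all $x$. An example is the truncated polynomial kernel
$$\mathcal K_\ell(x,x')=3^{-\ell}(1+x^Tx'/p)^\ell\, I(|x|^2\le2p)\,I(|x'|^2\le2p).$$

### 2.2 Index Populations

Let $X\sim N(0,I_p)$ and $Z=W^TX$, where $W$ is an unknown $p\times s$ matrix with orthonormal columns. The conditional law of $(A,R)$ given $X$ depends only on $Z$. This law, $s$ and $K$ stay fixed as $p\to\infty$. We assume that $|R|/\pi(A|X)\le M$. Then
$$\mathcal R_\phi(f)=\sum_kE\big\{u_k(Z)[1-f_k(X)]_++v_k(Z)[1+f_k(X)]_+\big\},\tag{1}$$
where
$$u_k(Z)=E\Big\{\frac{|R|}{\pi}I(RA^{(k)}>0)\,\Big|\,Z\Big\},\qquad v_k(Z)=E\Big\{\frac{|R|}{\pi}I(RA^{(k)}<0)\,\Big|\,Z\Big\}.$$
The sum $u_k+v_k$ is at most $M$ and does not depend on $k$. To exclude trivial subproblems, we assume $Eu_k>0$ and $Ev_k>0$ for every $k$.

In the lower bounds, $W$ is drawn uniformly at random, so they also hold for the worst $W$. Kernels and features may depend on $p$, $n$ and the conditional law given $Z$, but not on $W$.

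## 3 The Degree of an Ordinal Treatment Rule

### 3.1 Feature Spaces and Intercepts

A *feature space* is a finite dimensional linear space $V$ of measurable real functions. No smoothness or integrability is assumed. Fix a linear subspace $\mathcal B\subseteq\mathbb R^{K-1}$ and put
$$\mathcal F(V)=\{(g+b_1,\dots,g+b_{K-1}):g\in V,\ b\in\mathcal B\}.$$
The default is *free intercepts*, $\mathcal B=\mathbb R^{K-1}$, as in GOWL. The choice $\mathcal B=\mathbb R\tau$ covers methods that fit a continuous dose and round it at prescribed thresholds $\tau_1<\dots<\tau_{K-1}$.

Let $\mathcal P_\ell$ be the polynomials in $Z$ of degree at most $\ell$, and define
$$\rho_\ell=\inf_{f\in\mathcal F(\mathcal P_\ell)}\mathcal R_\phi(f).$$
This number depends on neither $p$ nor $W$.

### 3.2 Rules and Their Degrees

An *ordinal rule* consists of disjoint measurable sets $\Omega_1,\dots,\Omega_K\subseteq\mathbb R^s$ of positive measure. Their union $\Omega$ describes the responsive patients and may be all of $\mathbb R^s$. Write $d(z)=a$ on $\Omega_a$, and $y_k(z)=\operatorname{sign}(d(z)-k)$ on $\Omega$.

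The *degree* $D$ is the least $\ell$ for which some $f\in\mathcal F(\mathcal P_\ell)$ satisfies $y_kf_k>0$ almost everywhere on $\Omega$, for all $k$. If there is no such $\ell$, we put $D=\infty$. The intercepts of such an $f$ are strictly decreasing, because every level has positive measure. The *separate degree* $D_0\le D$ is defined in the same way, but allows an unrelated polynomial for each $k$.

A *noiseless population* for the rule has $A$ uniform and independent of $X$, and
$$R=r(Z)I(A=d(Z))\ \text{ on }\Omega,\qquad R=0\ \text{ off }\Omega,$$
where $0<r\le1$. The rule $d$ is then optimal, and each binary subproblem has optimal sign $y_k$. The *regret*, or loss of value, of $f$ is
$$E\{r(Z)I(Z\in\Omega,\ d_f(X)\ne d(Z))\}\le\mathcal R_\phi(f).\tag{2}$$
With free intercepts, the shared score $2d(Z)$ attains zero surrogate risk.

## 4 Statistical Learning Theory

Throughout, $\ell\ge0$ is a fixed integer, and
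$$m_\ell(p)=(p/\log^2p)^{\ell+1}.$$
Constants may depend on $\ell$, $\mathcal B$, the rule and the conditional law given $Z$. They never depend on $p$, the kernel or the features.

### 4.1 The Limiting Risk of the Best Kernel

**Theorem 4.1** *Consider any population of Section 2.2, with $K\ge2$.*

*(a) Let $V_p$ be feature spaces, possibly random but independent of $W$, whose dimensions are bounded by a sequence that is $o(m_\ell(p))$. For every $\varepsilon>0$,*
$$\Pr\Big\{\inf_{f\in\mathcal F(V_p)}\mathcal R_\phi(f)\ge\rho_\ell-\varepsilon\Big\}\to1.$$

*(b) Let the intercepts be free. If $n/p^\ell\to\infty$, then GOWL with kernel $\mathcal K_\ell$ and $\lambda=(np^\ell)^{-1/2}$ satisfies $\limsup_p\sup_WE\mathcal R_\phi(\hat f)\le\rho_\ell$.*

*Consequently, with free intercepts, if $n/p^\ell\to\infty$ and $n=o(m_\ell(p))$, then*
$$\inf_{\mathcal K,\lambda}\ \sup_W\ E\mathcal R_\phi(\hat f)\longrightarrow\rho_\ell.$$

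The last statement follows because the training covariates are independent of $W$, so (a) applies to the span of the kernel sections. Part (a) holds simultaneously for all scores in this span. It therefore also covers data-driven choices of $\lambda$, unpenalized intercepts, and selection among boundedly many bandwidths.

The proof starts from a dual solution of the polynomial problem and shows that it is almost a dual solution for $V_p$. The main step is to bound the resulting error by a first moment of the score, which the hinge loss can absorb.

### 4.2 Regret

A lower bound on a surrogate risk need not imply poor treatment decisions. The next theorem bounds the regret itself.

**Theorem 4.2** *Fix an ordinal rule, with free intercepts.*

*(a) Let $K=3$ and $\ell<D$. There is a noiseless population, depending only on the rule and $\ell$, with $r$ bounded away from zero and with the following property. For every sequence of normalized kernels and deterministic tuning parameters such that*
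$$\lambda\to0,\qquad n\lambda\to\infty,\qquad n=o(m_\ell(p)),$$
*we have*
$$\Pr\{Z\in\Omega,\ d_{\hat f}(X)\ne2\}\to0.$$
*The probability is over $W$, the training data and a new patient. In particular, the expected regret tends to $E\{r(Z)I(Z\in\Omega_1\cup\Omega_3)\}>0$.*

*(b) Take any $K$ and any noiseless population. If $D<\infty$ and $n/p^D\to\infty$, then GOWL with $\mathcal K_D$, tuned as in Theorem 4.1(b), has expected regret tending to zero. The same holds with $D_0$ in place of $D$ if the $K-1$ subproblems are fitted separately.*

The conditions on $\lambda$ are those of Theorem 4.5 in Chen et al. (2017). For three treatments and finite $D$, the best kernel thus needs $p^D$ patients, up to a logarithmic factor, to handle all noiseless rewards under this tuning. Below that size, GOWL can fail to individualize treatment at all. To prove (a), we use a dual solution as the reward, which makes a constant score a sharp minimizer.

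### 4.3 The Number of Features

Define
$$\operatorname{err}(f)=\Pr\{Z\in\Omega,\ \operatorname{sign}f_k(X)\ne y_k(Z)\text{ for some }k\mid W\}.$$
For decreasing intercepts, this is the probability that a patient is responsive and misassigned. Free intercepts can always be sorted without changing $d_f$. Let $N(p)$ be the least dimension of a feature space $V$ such that, for every $W$, some $f\in\mathcal F(V)$ has $\operatorname{err}(f)=0$.

**Theorem 4.3** *Let $K\ge3$, let $\mathcal B$ be arbitrary, and let $\ell<D$. There is $c>0$ such that the following holds for all large $p$. If $\dim V\le cp^{\ell+1}$, then with probability at least $1/2$ over $W$,*
$$\operatorname{err}(f)>p^{-(2\ell+5)}\quad\text{for all }f\in\mathcal F(V).$$
*Hence, if $D<\infty$, then for all large $p$,*
$$cp^D\le N(p)\le\binom{p+D}{D}.$$
*If $D=\infty$, then $N(p)$ eventually exceeds every fixed power of $p$.*

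The upper bound comes from the polynomials in $X$ of degree at most $D$. No other features, however irregular, improve on them by more than a constant factor. The logarithm disappears here because a score must be bounded on a middle treatment level, and we show that this controls its second moment everywhere.

## 5 Examples

### 5.1 Linear Boundary Examples

**Nonparallel boundaries.** Suppose that two different boundaries contain pieces of nonparallel hyperplanes. By this we mean that each hyperplane splits some open ball into the two adjacent levels. A polynomial score equals $-b_j$ on the first piece and $-b_k$ on the second, hence on the whole hyperplanes. These intersect, so $b_j=b_k$, which is impossible. Thus $D=\infty$, even if the intersection lies far outside $\Omega$. If all boundaries are hyperplanes, then $D_0=1$.

**Parallel boundaries with prescribed thresholds.** Take $s=1$, $K=4$ and $d(z)=1+\sum_kI(z>t_k)$. With free intercepts, $D=1$. Now prescribe the equally spaced thresholds $\tau=(0,1,2)$. After rescaling, a polynomial score $P$ must satisfy $P(t_k)=\tau_k$.

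For $t=(0,1,3)$, such a $P$ is not affine. Its degree is odd, because it has opposite signs near $\pm\infty$. The increasing cubic $(z^3-5z^2+10z)/6$ works, so $D=3$.

For $t=(0,\varepsilon,1)$, we have $|P-1|\le1$ on $[0,1]$. Markov's inequality for polynomials gives $|P'|\le2(\deg P)^2$ there. Since $P(\varepsilon)-P(0)=1$, we obtain $D\ge(2\varepsilon)^{-1/2}$.

By Theorem 4.3, estimating three intercepts can therefore save an arbitrarily large power of $p$ in features. This supports the advice of Chen et al. (2017) against treating ordinal levels as a continuous dose.

The example also has a consequence for finite matrices. The *generalized round-rank* $\operatorname{GRR}_\tau(Y)$ is the least rank of a real matrix $G$ with $Y_{ij}=1+\sum_kI(G_{ij}>\tau_k)$. Theorem 2.1 of Pezeshkpour et al. (2018) asserts that
$$\operatorname{GRR}_\tau(Y)\le(K-1)\min_t\operatorname{GRR}_t(Y)+1.$$
In fact, no polynomial bound holds, already for $K=4$.

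**Corollary 5.1** *For every integer $j\ge1$, there are thresholds $t$ and $c>0$ such that, for all large $p$, some finite matrix $Y$ with entries in $\{1,2,3,4\}$ satisfies*
$$\operatorname{GRR}_t(Y)\le p,\qquad\operatorname{GRR}_{(0,1,2)}(Y)\ge cp^j.$$
*For $j=3$ one can take $t=(0,1,3)$, and the exponent $3$ is optimal for these thresholds.*

### 5.2 Nonlinear Boundary Examples

**A ratio of two markers.** On $\Omega=\mathbb R^2$, let
$$d(z)=1+I(3z_2^2>z_1^2)+I(z_2^2>3z_1^2).$$
Each treatment is optimal for a third of the patients, and $D_0\le2$. The two boundaries contain nonparallel lines, so $D=\infty$. Separate quadratic fits succeed once $n/p^2\to\infty$. In contrast, for every fixed $j$, Theorem 4.2 gives rewards under which GOWL with $n=p^j$ patients asymptotically treats everyone alike. This holds for all the kernels and tuning sequences allowed there.

**A circle and a line.** Section 5.2 of Chen et al. (2017) uses the boundaries $(z_1+1)^2+(z_2+1)^2=1$ and $z_1+z_2=2/3$ in $[-1,1]^2$. Take the region between them as the middle level, so that $D_0\le2$. The two curves have no common real point. However, a polynomial that is constant on an arc of either curve is constant on its complex extension, by analytic continuation of the usual parametrization. The extensions meet at $(1/3+\zeta,1/3-\zeta)$ with $\zeta^2=-23/18$. Thus $D=\infty$, and this rule needs superpolynomially many features when its two coordinates are unknown Gaussian indices.

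## 6 Conclusion

For Gaussian index populations, polynomial scores set the limit of what any fixed kernel can do in GOWL. The relevant exponent is the degree of the whole ordinal rule, which can far exceed the degrees of its boundaries. Free intercepts can save any power of $p$, and sharing one score can cost any power of $p$.

The results do not cover features learned from the rewards, such as a kernel built on estimated indices. We have not removed the logarithm from Theorems 4.1 and 4.2. The constant regret bound is proved for GOWL with three treatments and constructed rewards. Whether a constant regret bound holds for every score in a small feature space remains open.

## Supplementary Materials

Here $E$ and $\|\cdot\|_q$ refer to $X$ with $W$ fixed, and $E_W$ averages over $W$. Functions on $\mathbb R^s$, including indicators $1_S$, are evaluated at $Z$. Write $t_-=\max(-t,0)$.

"With high probability" means with probability tending to one over $W$. Such statements and all $o_P(1)$ terms are uniform over feature spaces of the permitted dimension. A random space independent of $W$ is therefore handled by conditioning. We adjoin the constants to $V$ and write $m=\dim V$. In every application, $m\le p^{\ell+1}$ for large $p$.

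### S.1 Reweighting a Feature Space

The first lemma is a variant of the rescaling of Forster (2002) and the leverage reduction of Cohen et al. (2015).

**Lemma S.1** *There is a measurable $\omega:\mathbb R^p\to[0,1]$, depending only on $V$, such that $E(1-\omega)\le1/p$ and*
$$\|\omega g\|_\infty\le2m\sqrt p\,\|\omega g\|_2<\infty\quad\text{for all }g\in V.$$

*Proof.* Put $\theta=1/(4m^2p)$. Choose a set $B$ of probability at least $1-1/(4p)$ on which a basis of $V$ is bounded. Whenever some $g\in V$ has $0<\Pr(X\in B,\ g(X)\ne0)<2\theta m$, delete $\{g\ne0\}$ from $B$. Each deletion lowers the dimension of $V$ restricted to $B$, modulo null functions. So the process ends within $m$ steps, and then $\Pr(X\notin B)\le3/(4p)$.

Let $\xi(x)$ be a vector of basis functions for the restricted space, set to zero off $B$. For positive definite $Q$, put
$$\Phi(Q)=E\log(1+\xi^TQ\xi)-\theta\log\det Q.$$
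We claim that $\Phi$ attains its minimum. Consider a sequence whose largest eigenvalue $\Lambda$ tends to infinity, and pass to a subsequence along which a corresponding unit eigenvector tends to $e$. Fatou's lemma gives
$$\liminf\Phi(Q)/\log\Lambda\ge\Pr(e^T\xi\ne0)-\theta m\ge\theta m.$$
If instead $\Lambda$ stays bounded and $\det Q\to0$, then again $\Phi(Q)\to\infty$. The claim follows.

At a minimizer,
$$E\frac{\xi\xi^T}{1+\xi^TQ\xi}=\theta Q^{-1}.$$
Set $\omega=I(x\in B)(1+\xi^TQ\xi)^{-1/2}$. Multiplying by $Q$ and taking traces gives $E\{I(X\in B)(1-\omega^2)\}\le\theta m$. Hence $E(1-\omega)\le1/p$. If $g=e^T\xi$ on $B$, then Cauchy–Schwarz gives
$$\omega^2g^2\le e^TQ^{-1}e=\theta^{-1}E(\omega^2g^2).\qquad\square$$

From now on, $U=\{\omega g:g\in V\}$ and $a=\ell+2$. For large $p$, every $h\in U$ satisfies $\|h\|_\infty\le p^a\|h\|_2$.

### S.2 Comparison with Polynomials

The next lemma is the usual second moment argument behind the squared loss bounds cited in Section 1.

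**Lemma S.2** *Let $j\ge1$, and let $\psi$ be a fixed square integrable function of $Z$ orthogonal to $\mathcal P_{j-1}$. For every finite dimensional $U'\subset L^2$ that does not depend on $W$,*
$$E_W\|\operatorname{Proj}_{U'}\psi\|_2^2\le C\sqrt{\dim U'/p^j}.$$

*Proof.* Write $\psi_W=\psi(W^TX)$. Let $W'$ be an independent copy of $W$, and let $\sigma_1\ge\dots\ge\sigma_s$ be the singular values of $W^TW'$. Rotate the two index vectors so that their cross covariance is diagonal. Normalized Hermite polynomials with multi-indices $\nu,\nu'$ then have inner product $I(\nu=\nu')\prod_i\sigma_i^{\nu_i}$. Therefore
$$|E(\psi_W\psi_{W'})|\le\sigma_1^j\|\psi\|_2^2.$$
Each of the $s^2$ entries of $W^TW'$ is distributed as a coordinate of a uniform unit vector. So $\sigma_1^{2j}$ has mean at most $Cp^{-j}$. The operator $\Gamma=E_W(\psi_W\otimes\psi_W)$ thus satisfies
$$\|\Gamma\|_{HS}^2=E_{W,W'}\{E(\psi_W\psi_{W'})\}^2\le Cp^{-j}.$$
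Finally, the quantity to be bounded is $\operatorname{tr}(\operatorname{Proj}_{U'}\Gamma)\le\sqrt{\dim U'}\,\|\Gamma\|_{HS}$. $\square$

We also use *moment matching*. Given $S\subseteq\mathbb R^s$ of positive measure, an integer $J$ and a square integrable $\zeta(Z)$, there is a bounded $\chi$ vanishing off $S$ with $\zeta-\chi\perp\mathcal P_J$. Indeed, take a bounded $S'\subseteq S$ of positive measure. The Gram matrix of $\mathcal P_J$ on $S'$ is invertible, so $\chi$ can be taken to be $1_{S'}$ times a polynomial.

The following lemma is the main step.

**Lemma S.3** *Fix $S\subseteq\mathbb R^s$ of positive measure.*

*(a) With high probability, $\|h\|_2\le C\|h1_S\|_2$ for all $h\in U$.*

*(b) If $m=o(m_\ell(p))$ and $\psi\perp\mathcal P_\ell$ is fixed and square integrable, then, uniformly over $h\in U$,*
$$|E(h\psi)|\le o_P(1)\,\|h1_S\|_1.$$

*Proof.* Let $J=18a$. Choose a bounded $\chi$ vanishing off $S$ with $1-\chi\perp\mathcal P_J$. Let $\Pi_j$ be the projection onto the span of the Hermite polynomials in $X$ of degree $j$.

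Let $U'$ be spanned by the products $hh'$ and $h\Pi_jh'$, for $h,h'\in U$ and $j\le J$. It does not depend on $W$, and its dimension is at most $(J+2)m^2\le p^{3a}$ for large $p$. By Lemma S.2 and Markov's inequality, with high probability,
$$|E(F)-E(F\chi)|\le p^{-3a}\|F\|_2\quad\text{for all }F\in U'.\tag{3}$$
We work on this event and normalize $\|h\|_2=1$.

Taking $F=h^2$ gives $1\le C\|h1_S\|_2^2+p^{-2a}$. This proves (a). It also gives
$$\|h1_S\|_1\ge\|h1_S\|_2^2/\|h\|_\infty\ge cp^{-a}.\tag{4}$$

Next take $F=hq$ in (3), with $q=\Pi_jh$ and $j\le J$. Let $t=\log p$ and $t'=t/(t-1)$. Hölder's inequality gives
$$\|q\|_2^2=E(hq)\le C\|h1_S\|_{t'}\|q\|_t+p^{-2a}\|q\|_2.$$
Gaussian hypercontractivity states that $\|q\|_t\le(t-1)^{j/2}\|q\|_2$ for such $q$ and all $t\ge2$ (Janson, 1997, Chapter 5). Also, by (4),
$$\|h1_S\|_{t'}\le\|h1_S\|_1\big(\|h\|_\infty/\|h1_S\|_1\big)^{1/t}\le C\|h1_S\|_1.$$
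Combining these bounds, and using (4) once more, we obtain
$$\|\Pi_jh\|_2\le C(\log p)^{j/2}\|h1_S\|_1.\tag{5}$$
This is a localized version of the level-$j$ inequality (see O'Donnell, 2014, Chapter 9).

Write $\psi=\sum_{j=\ell+1}^J\psi^{(j)}+\psi^{>}$ by Hermite degree in $Z$, where $\psi^>\perp\mathcal P_J$. Since $W$ has orthonormal columns, $\psi^{(j)}$ also has Hermite degree $j$ in $X$. Apply (5), together with Lemma S.2 for the space $\Pi_jU$:
$$|E(h\psi^{(j)})|\le\|\Pi_jh\|_2\,\|\operatorname{Proj}_{\Pi_jU}\psi^{(j)}\|_2\le O_P\Big\{\Big(\frac{m\log^{2j}p}{p^j}\Big)^{1/4}\Big\}\|h1_S\|_1.$$
For $j\ge\ell+1$, the factor is $o_P(1)$, and it does not depend on $h$. Finally, Lemma S.2 gives $\|\operatorname{Proj}_U\psi^>\|_2\le p^{-3a}$ with high probability. By (4), this term is also negligible relative to $\|h1_S\|_1$. $\square$

### S.3 Dual Solutions

Let $u_k,v_k$ be bounded nonnegative functions of $Z$ with positive means. Call a family of functions $(\alpha_k,\beta_k)$ of $Z$ *balanced* if the functions $\psi_k=u_k\alpha_k-v_k\beta_k$ satisfy
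$$\sum_kE(\psi_kf_k)=0\quad\text{for all }f\in\mathcal F(\mathcal P_\ell).$$
Put $H(f)=\sum_kE\{u_k(f_k)_-+v_k(f_k)_+\}$, and define $\rho_\ell$ through (1). Part (b) below plays the role of the smooth orthogonalizing distributions of Razborov and Sherstov (2010).

**Lemma S.4** *(a) Some balanced family with values in $[0,1]$ has $\sum_kE(u_k\alpha_k+v_k\beta_k)=\rho_\ell$.*

*(b) If $H(f)>0$ for all nonzero $f\in\mathcal F(\mathcal P_\ell)$, then some balanced family has values in $[\kappa,1]$ for a constant $\kappa>0$.*

*(c) If a nonzero $f\in\mathcal F(\mathcal P_\ell)$ has $H(f)=0$, then, almost everywhere, $f_k>0$ where $u_k>0$ and $f_k<0$ where $v_k>0$. In that case $\rho_\ell=0$.*

*Proof.* We use the minimax theorem of Sion (1958) in the following form. For a function that is affine and continuous in each argument, an infimum over a convex set commutes with a maximum over a compact convex set. Families with values in a closed bounded interval form a weakly compact convex subset of $L^2$.

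(a) The risk (1) is the maximum of
$$\sum_kE(u_k\alpha_k+v_k\beta_k)-\sum_kE(\psi_kf_k)$$
over families with values in $[0,1]$. Exchange this maximum with the infimum over the linear space $\mathcal F(\mathcal P_\ell)$. The inner infimum is finite only for balanced families.

(b) The maximum of $-\sum_kE(\psi_kf_k)$ over families with values in $[\kappa,1]$ is $H(f)-\kappa H(-f)$. For small $\kappa$ this is nonnegative for all $f$, by compactness of the unit sphere of $\mathcal F(\mathcal P_\ell)$. By the minimax theorem, one family makes this linear functional nonnegative for all $f$. The functional is then zero.

(c) If the score were constant, the positivity of $Eu_k$ and $Ev_k$ would force $f=0$. So every $f_k$ is a nonconstant polynomial and vanishes only on a null set. The strict signs follow. Dominated convergence then gives $\mathcal R_\phi(tf)\to0$ as $t\to\infty$. $\square$

Now take a bounded balanced family, and let $f=(g+b_k)\in\mathcal F(V)$. The sum $\psi=\sum_k\psi_k$ is orthogonal to $\mathcal P_\ell$, and $\sum_k(b_k-b_1)E\psi_k=0$. Therefore
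$$\sum_kE(\omega\psi_kf_k)=E(\omega f_1\psi)-\sum_k(b_k-b_1)E\{(1-\omega)\psi_k\}.\tag{6}$$
For a fixed $S$ of positive measure, define
$$L_S(f)=\sum_k\|\omega f_k1_S\|_1,\qquad\Delta(f)=\max_{j,k}|b_j-b_k|.$$
Since $|f_j|+|f_k|\ge|b_j-b_k|$, we have
$$L_S(f)\ge\Delta(f)\{\Pr(Z\in S)-1/p\}.\tag{7}$$
The last sum in (6) is at most $C\Delta(f)/p$ in absolute value, and $\omega f_1\in U$. So, when $m=o(m_\ell(p))$, Lemma S.3(b) gives
$$\Big|\sum_kE(\omega\psi_kf_k)\Big|\le o_P(1)\,L_S(f)\quad\text{uniformly over }f\in\mathcal F(V).\tag{8}$$

### S.4 Proof of Theorem 4.1

(a) We may assume $\rho_\ell>0$. By Lemma S.4(c), both families in parts (a) and (b) of that lemma exist. Fix $\eta\in(0,1/2)$ and add them with coefficients $1-2\eta$ and $\eta$. The result is balanced, has values in $[\eta\kappa,1-\eta]$, and satisfies
$$\sum_kE(u_k\alpha_k+v_k\beta_k)\ge(1-2\eta)\rho_\ell.$$
For $\alpha\in[\eta\kappa,1-\eta]$ and real $t$,
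$$[1-t]_+\ge\alpha(1-t)+\eta\kappa|1-t|\ge\alpha(1-t)+\eta\kappa|t|-\eta.$$

Choose $c_1>0$ such that $S=\{u_1+v_1\ge c_1\}$ has positive measure. The integrand in (1) is nonnegative, so multiplying it by $\omega$ can only lower the risk. Applying the last display to both hinge terms gives
$$\mathcal R_\phi(f)\ge(1-2\eta)\rho_\ell-KM(\eta+1/p)-\sum_kE(\omega\psi_kf_k)+\eta\kappa c_1L_S(f).$$
By (8), with high probability the last two terms have a nonnegative sum for all $f\in\mathcal F(V)$. Since $\eta$ is arbitrary, (a) follows.

(b) We use a standard stability bound (Shalev-Shwartz and Ben-David, 2014, Corollary 13.8), whose proof applies in any Hilbert space. For a convex $L$-Lipschitz loss, the empirical minimizer with penalty $\lambda\|\cdot\|^2$ has expected risk at most the penalized risk of any fixed comparator plus $2L^2/(n\lambda)$. For a normalized kernel, $L\le\sqrt2KM$. Hence, averaging over the training data,
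$$E\mathcal R_\phi(\hat f)\le\mathcal R_\phi(f)+\lambda(\|g\|_{\mathcal K}^2+|b|^2)+\frac{4K^2M^2}{n\lambda}.\tag{9}$$

Fix $P\in\mathcal P_\ell$ and $b$ with risk at most $\rho_\ell+\varepsilon$. Write $P(W^Tx)=\sum_{i\le\ell}\langle T_i,x^{\otimes i}\rangle$ with symmetric tensors $T_i$. Their Euclidean norms depend on neither $p$ nor $W$. The binomial expansion of $\mathcal K_\ell$ then shows that $g(x)=P(W^Tx)I(|x|^2\le2p)$ has squared norm at most $C_Pp^\ell$.

The truncation changes the risk by at most $KM\|P\|_2\Pr(|X|^2>2p)^{1/2}$, which tends to zero. With the stated $\lambda$, the last two terms of (9) are $O(\sqrt{p^\ell/n})$. These bounds are uniform in $W$, and $\varepsilon$ is arbitrary. $\square$

### S.5 Proof of Theorem 4.2

(b) Scaling a polynomial score that reproduces the rule shows that $\rho_D=0$. Apply Theorem 4.1(b) and (2). For separate fits, apply the same argument to each summand of (1).

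(a) *The rewards.* Consider the auxiliary weights
$$u_1=1_{\Omega_2},\quad v_1=1_{\Omega_1},\quad u_2=1_{\Omega_3},\quad v_2=1_{\Omega_2}.$$
Suppose that a nonzero $f\in\mathcal F(\mathcal P_\ell)$ had $H(f)=0$. By Lemma S.4(c), $f_1>0>f_2$ almost everywhere on $\Omega_2$, so $b_1>b_2$. Then $f_2<f_1<0$ on $\Omega_1$ and $f_1>f_2>0$ on $\Omega_3$, almost everywhere. This contradicts $\ell<D$.

Lemma S.4(b) therefore applies. After halving the family and renaming $\kappa$, its values lie in $[\kappa,1/2]$, and
$$\psi_1=\alpha_11_{\Omega_2}-\beta_11_{\Omega_1},\qquad\psi_2=\alpha_21_{\Omega_3}-\beta_21_{\Omega_2}.$$
Set $r=\beta_1$ on $\Omega_1$, $r=1$ on $\Omega_2$ and $r=\alpha_2$ on $\Omega_3$.

*The constant rule is a sharp minimizer.* The conditional loss of this population is $r\sum_k[1-y_kf_k]_+$ on $\Omega$, and zero elsewhere. Let $f^0=(1,-1)$, which always selects treatment 2. For $f\in\mathcal F(V)$, put $h=f-f^0\in\mathcal F(V)$.

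Let $T$ be the conditional loss of $f$ minus that of $f^0$. The latter loss is at most one, so $T\ge-1$. On the three regions,
$$T=\begin{cases}\beta_1\{[2+h_1]_+-2+(h_2)_+\}&\text{on }\Omega_1,\\ (h_1)_-+(h_2)_+&\text{on }\Omega_2,\\ \alpha_2\{[2-h_2]_+-2+(h_1)_-\}&\text{on }\Omega_3.\end{cases}$$
Since the family takes values in $[\kappa,1/2]$, it follows that
$$T\ge-\sum_k\psi_kh_k+\kappa\big\{1_{\Omega_2}(|h_1|+|h_2|)+1_{\Omega_1}(h_2)_++1_{\Omega_3}(h_1)_-\big\}.$$
Use $ET\ge E(\omega T)-1/p$, and apply (8) with $S=\Omega_2$. With high probability, every $f\in\mathcal F(V)$ satisfies
$$\mathcal R_\phi(f)-\mathcal R_\phi(f^0)\ge\frac\kappa2L_{\Omega_2}(h)+\kappa E\big[\omega\{1_{\Omega_1}(h_2)_++1_{\Omega_3}(h_1)_-\}\big]-\frac1p.\tag{10}$$

*The estimator.* Let $V$ be spanned by the constants and the $n$ kernel sections, and take $f=\hat f$. The left side of (10) is always at least $-1$, and is at least $-1/p$ with high probability. By (9), its mean is at most $2\lambda+C/(n\lambda)\to0$. So it tends to zero in probability.

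Hence both nonnegative terms on the right of (10) tend to zero in probability. By (7), so does the constant $h_1-h_2$.

By moment matching, choose a bounded $\chi$ vanishing off $\Omega_2$ with $1_{\Omega_1}-\chi\perp\mathcal P_\ell$. Lemma S.3(b) gives
$$|E(\omega h_21_{\Omega_1})|\le\{\|\chi\|_\infty+o_P(1)\}L_{\Omega_2}(h)\to0$$
in probability. The integral of the positive part also tends to zero, so $E(\omega|h_2|1_{\Omega_1})\to0$ in probability. The same argument applies to $h_1$ on $\Omega_3$. Therefore $L_\Omega(h)\to0$ in probability.

The rule $d_{\hat f}$ equals 2 wherever $|h_1|,|h_2|<1$. So, given $W$ and the training data,
$$\Pr\{Z\in\Omega,\ d_{\hat f}(X)\ne2\}\le E(1-\omega)+L_\Omega(h).$$
The right side tends to zero in probability, and bounded convergence completes the proof. $\square$

### S.6 Proofs of Theorem 4.3 and Corollary 5.1

*Proof of Theorem 4.3.* Take $u_k=1_\Omega I(y_k=1)$ and $v_k=1_\Omega I(y_k=-1)$. Since $\ell<D$, parts (b) and (c) of Lemma S.4 give a balanced family with $y_k\psi_k\in[\kappa,1]$ on $\Omega$ and $\psi_k=0$ elsewhere. We work on the event of Lemma S.3(a) for $S=\Omega_2$.

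Suppose that $f\in\mathcal F(V)$ has $\operatorname{err}(f)\le p^{-(2\ell+5)}=p^{-(2a+1)}$, and let $\mathcal E$ be its error event. The functions $\omega f_k$ cannot all vanish, since that would give $\operatorname{err}(f)\ge\Pr(Z\in\Omega_K)-1/p$. Rescale so that $\max_k\|\omega f_k\|_2=1$. Then
$$\|\omega f_k1_{\mathcal E}\|_2\le p^a\Pr(\mathcal E)^{1/2}\le p^{-1/2},\qquad\Delta(f)\le2/E\omega\le4.$$

When $Z\in\Omega_2$ and no error occurs, $f_1>0\ge f_2$. Hence $|f_k|\le2\Delta(f)$ there for every $k$. Lemma S.3(a) gives
$$1\le C\{2\Delta(f)+p^{-1/2}\}.$$
So $\Delta(f)$ is bounded away from zero, and (7) gives $L_\Omega(f)\ge c_2$ for a constant $c_2>0$.

When $Z\in\Omega$ and no error occurs, $\psi_kf_k\ge\kappa|f_k|$. On $\mathcal E$, we have $\psi_kf_k\ge-|f_k|$. Thus
$$\sum_kE(\omega\psi_kf_k)\ge\kappa c_2-2Kp^{-1/2}.$$
By (6), the left side is at most $\|\operatorname{Proj}_U\psi\|_2+C/p$. For large $p$, the existence of $f$ therefore forces $\|\operatorname{Proj}_U\psi\|_2\ge\kappa c_2/2$.

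By Lemma S.2 and Markov's inequality, this has probability at most $C\sqrt{m/p^{\ell+1}}$. That is below $1/4$ if $c$ is small and $p$ is large. The event of Lemma S.3(a) fails with probability tending to zero, which proves the first assertion. The lower bounds on $N(p)$ follow by taking $\ell=D-1$, or arbitrary $\ell$ if $D=\infty$. $\square$

*Proof of Corollary 5.1.* By Section 5.1, choose $t$ so that $d(z)=1+\sum_kI(z>t_k)$ has degree at least $j$ for the prescribed thresholds $(0,1,2)$.

For fixed $p$, choose measurable maps $w\mapsto[w]$ on the unit sphere and $x\mapsto[x]$ on $\mathbb R^p$, each with finite range, such that
$$\Pr\{d([w]^T[X])\ne d(w^TX)\}<p^{-(2j+3)}\quad\text{for every unit vector }w.$$
Rounding to fine nets of the sphere and of a large ball achieves this, because $w^TX$ is standard normal.

Let $Y$ have entries $d([w]^T[x])$, so that $\operatorname{GRR}_t(Y)\le p$. Suppose that $G$ rounds to $Y$ at $(0,1,2)$. Its rows, composed with $x\mapsto[x]$, span a feature space of dimension at most $\operatorname{rank}G$. This space achieves error below $p^{-(2j+3)}$ for every $w$. Theorem 4.3 with $\ell=j-1$ gives $\operatorname{rank}G>cp^j$.

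For optimality when $t=(0,1,3)$, apply the cubic of Section 5.1 entrywise to a matrix of rank $p$. The result has rank at most $\binom{p+3}{3}$, and its rounding at $(0,1,2)$ equals the rounding of the original matrix at $t$. $\square$

## References

Abbe, E., Boix-Adserà, E. and Misiakiewicz, T. (2022). The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. *COLT*.

Cardoso, J. S. and Pinto da Costa, J. F. (2007). Learning to classify ordinal data: the data replication method. *Journal of Machine Learning Research* 8.

Chen, J., Fu, H., He, X., Kosorok, M. R. and Liu, Y. (2017). Estimating individualized treatment rules for ordinal treatments. arXiv:1702.04755.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS*.

Daniely, A., Linial, N. and Shalev-Shwartz, S. (2014). The complexity of learning halfspaces using generalized linear methods. *COLT*. arXiv:1211.0616.

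Daniely, A. and Malach, E. (2020). Learning parities with neural networks. *NeurIPS*.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* 65.

Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics* 49.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kamath, P., Montasser, O. and Srebro, N. (2020). Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Pedregosa, F., Bach, F. and Gramfort, A. (2017). On the consistency of ordinal regression methods. *Journal of Machine Learning Research* 18.

Pezeshkpour, P., Guestrin, C. and Singh, S. (2018). Compact factorization of matrices using generalized round-rank. arXiv:1805.00184.

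Qiao, X. (2015). Noncrossing ordinal classification. arXiv:1505.03442.

Razborov, A. A. and Sherstov, A. A. (2010). The sign-rank of AC⁰. *SIAM Journal on Computing* 39.

Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning*. Cambridge University Press.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.

Yamasaki, R. and Tanaka, T. (2024). Remarks on loss function of threshold method for ordinal regression problem. arXiv preprint.

Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association* 107.
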